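# Sharp reduced-basis approximation rates for an elliptic-parabolic battery system under constant discharge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well linear reduced spaces can approximate the one-dimensional elliptic-parabolic battery system of Azmi, Petrocchi and Volkwein. The diffusion coefficients, the initial concentration and the discharge current are constant, and the four parameters range over a compact set. While the concentration is positive, the Kolmogorov widths of the solution set decay faster than any power of the dimension $\ell$. Once a depleted interval has formed, the $H^1$-widths of both states are asymptotic to positive multiples of $\ell^{-7/2}$, and the eigenvalues of the proper orthogonal decomposition obey a Weyl law of order $j^{-8}$. The constants are explicit integrals along the depletion front. Consequently, a hierarchy of reduced spaces can keep a fixed saturation constant below one, relative to the exact solution, only if its dimensions grow geometrically. Depletion is proved to occur for the parameter box and input of the original optimization experiment.

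## 1. Introduction

Parameter estimation for lithium-ion batteries requires many solves of coupled partial differential equations. Reduced-basis (RB) methods lower this cost by seeking the states in spaces of small dimension $\ell$. Their worst-case error cannot be smaller than the Kolmogorov width of the solution set, and their mean-square error cannot be smaller than that of the proper orthogonal decomposition (POD).

Azmi, Petrocchi and Volkwein [2] study an RB method for a system which, with the coefficients of their experiments, reads

$$
y_t-\mu_1y_{xx}-\mu_2f(y,q)=0,\qquad -\mu_3q_{xx}+\mu_4f(y,q)=0,\qquad f(y,q)=\sqrt y\,\sinh q. \tag{1}
$$

Their existence theorem covers a short time interval on which the concentration $y$ is positive; for more detailed battery models see [8, 19]. They control the RB error by the hierarchical estimator of Hain, Ohlberger, Radic and Urban [13], which rests on a saturation assumption. In their greedy experiments, two additional basis functions suffice for this assumption.

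Slow decay of widths is known for transport and wave problems. Ohlberger and Rave [17] and Greif and Urban [11] prove lower bounds of order $\ell^{-1/2}$. Closest to our work, Arbes, Greif and Urban [1] use Fourier analysis to obtain exact widths for linear transport and relate the rate to the smoothness of the data. Non-linear conservative equations are discussed in [9], and [14] is a recent survey. The lower bounds in [1, 11, 17] use solution formulas. We know of no earlier exact asymptotics for a non-linear parabolic free boundary problem, and of no width bound for (1).

Our aim is to find the best possible rate for (1) under a constant discharge. Because of the square root, $y$ vanishes on a growing interval. Such *dead cores* are classical for scalar equations [3, 7, 12]. Here the absorption coefficient depends non-locally on $y$ and vanishes at one end of the domain. For constant initial concentration and constant discharge current, our contributions are:

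(i) exact asymptotics of the widths of $y$, $q$ and $f(y,q)$ once a dead core has formed;

(ii) a Weyl law for the POD eigenvalues of each trajectory with a dead core;

(iii) sharp lower bounds for saturation constants, and a proof that a dead core occurs for the data of [2, Section 5.2].

Section 2 describes the depletion front. Section 3 contains the main theorem, and Section 4 applies it to hierarchical error estimation. Conclusions are drawn in Section 5. The estimates for the differential equations are proved in Appendix A.

## 2. The coupled system under constant discharge

In this section we fix the setting and describe the solution up to and beyond depletion.

### 2.1. The weak formulation

Let $\Omega=(0,1)$ and $Q_T=(0,T)\times\Omega$. System (1) is completed by

$$
y_x(t,0)=y_x(t,1)=0,\qquad q(t,0)=0,\qquad \mu_3q_x(t,1)=u(t),\qquad y(0,\cdot)=y_\circ. \tag{2}
$$

**Assumption 1.**

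1) The parameter $\boldsymbol\mu=(\mu_i)$ lies in a non-empty compact set $\mathscr P_{\mathsf{ad}}\subset(0,\infty)^4$.
2) The initial value $y_\circ$ is a positive constant.
3) The input is $u\equiv-U$ with a constant $U>0$.

We set $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $V_\circ=\{\varphi\in V:\varphi(0)=0\}$, the last with the norm $\|\varphi'\|_H$. A *weak solution* consists of a non-negative $y\in L^2(0,T;V)\cap H^1(0,T;V')\cap C(\overline Q_T)$ with $y(0)=y_\circ$ and of $q\in L^\infty(0,T;V_\circ)$ such that, for almost all $t$,

$$
\begin{aligned}
\langle y_t,\varphi\rangle_{V',V}+\mu_1\langle y_x,\varphi'\rangle_H-\mu_2\langle f(y,q),\varphi\rangle_H&=0&&\text{for all }\varphi\in V,\\
\mu_3\langle q_x,\varphi'\rangle_H+\mu_4\langle f(y,q),\varphi\rangle_H&=-U\varphi(1)&&\text{for all }\varphi\in V_\circ.
\end{aligned}
$$

### 2.2. The depletion front

The following preparatory results are proved in Appendices A.1 and A.2.

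**Theorem 2.1.** *Let Assumption 1 hold. For every $\boldsymbol\mu\in\mathscr P_{\mathsf{ad}}$ and $T>0$ there is exactly one weak solution. The states are continuous in $(t,x,\boldsymbol\mu)$, the concentration $y$ is non-increasing in $t$ and in $x$, and $q<0$ for $x>0$. The front*

$$
s(t,\boldsymbol\mu)=\sup\big(\{x\in\overline\Omega:y(t,x;\boldsymbol\mu)>0\}\cup\{0\}\big)
$$

*is continuous in $(t,\boldsymbol\mu)$. It is non-increasing and absolutely continuous in $t$, with $s(0,\boldsymbol\mu)=1$.*

**Proposition 2.2.** *Let Assumption 1 hold. For every $\boldsymbol\mu\in\mathscr P_{\mathsf{ad}}$ there is a finite first time $T_{\mathsf e}$ with $s(T_{\mathsf e},\boldsymbol\mu)=0$. For $y_\circ=5$, $U=3$ and $\boldsymbol\mu=(5,5,1,1)$ we have $T_{\mathsf e}<1.31$.*

## 3. The best reduced-order approximation

In this section we compute the smallest errors that linear spaces can achieve.

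### 3.1. Widths and POD eigenvalues

Fix $T>0$ and put $\Theta=[0,T]\times\mathscr P_{\mathsf{ad}}$. Let $v$ denote one of the two states or the non-linearity, which is approximated separately in [2] by empirical interpolation. We attach to $v$ a space $X$, an integer $r$ and a factor $\gamma$:

| $v$ | $X$ | $r$ | $\gamma(\boldsymbol\mu)$ |
|---|---|---|---|
| $y$ | $V$ | $4$ | $\mu_2^2/(6\mu_1^2)$ |
| $q$ | $V_\circ$ | $4$ | $\mu_2\mu_4/(6\mu_1\mu_3)$ |
| $f(y,q)$ | $H$ | $3$ | $\mu_2/(6\mu_1)$ |

The solution set and its Kolmogorov widths are

$$
\mathscr M_v=\{v(t,\cdot\,;\boldsymbol\mu):(t,\boldsymbol\mu)\in\Theta\},\qquad
d_\ell(\mathscr M_v)=\inf_{\dim Z\le\ell}\ \sup_{\varphi\in\mathscr M_v}\operatorname{dist}_X(\varphi,Z),
$$

where $Z$ runs over subspaces of $X$. For fixed $\boldsymbol\mu$, the POD eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are the squared singular values of the operator $X\to L^2(0,T)$, $\varphi\mapsto\langle v(\cdot),\varphi\rangle_X$. They satisfy

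$$
\varepsilon_\ell^2:=\min_{\dim Z\le\ell}\int_0^T\operatorname{dist}_X(v(t),Z)^2\,\mathrm dt=\sum_{j>\ell}\lambda_j. \tag{3}
$$

Finally, we define the amplitude of the front and its largest value at a given position by

$$
\alpha(t,\boldsymbol\mu)=\gamma(\boldsymbol\mu)\sinh^2 q\big(t,s(t,\boldsymbol\mu);\boldsymbol\mu\big),\qquad
\alpha^*(x)=\max\{\alpha(\theta):\theta\in\Theta,\ s(\theta)=x\},
$$

with $\max\emptyset=0$. By Theorem 2.1 and compactness, $\alpha^*$ is bounded and upper semicontinuous.

**Theorem 3.1.** *Let Assumption 1 hold, and let $v,X,r,\gamma$ be given by a row of the table.*

1) *The Kolmogorov widths satisfy*
$$
\lim_{\ell\to\infty}\ell^{\,r-1/2}d_\ell(\mathscr M_v)=\frac{A^{r-1/2}}{\pi^r\sqrt{2r-1}},\qquad A=\int_0^1\alpha^*(x)^{2/(2r-1)}\,\mathrm dx. \tag{4}
$$
*Here $A>0$ if and only if $s(T,\boldsymbol\mu)<1$ for some $\boldsymbol\mu\in\mathscr P_{\mathsf{ad}}$.*

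2) *For each $\boldsymbol\mu\in\mathscr P_{\mathsf{ad}}$ the POD eigenvalues satisfy*
$$
\lim_{j\to\infty}j^{2r}\lambda_j=W^{2r},\qquad W=\frac1\pi\int_0^T\alpha(t,\boldsymbol\mu)^{1/r}\,|s_t(t,\boldsymbol\mu)|^{1-1/(2r)}\,\mathrm dt. \tag{5}
$$
*Here $W>0$ if and only if $s(T,\boldsymbol\mu)<1$.*

3) *If $y>0$ on $\overline Q_T$ for all $\boldsymbol\mu\in\mathscr P_{\mathsf{ad}}$, then $d_\ell(\mathscr M_v)=O(\ell^{-k})$ for every $k$.*

**Remark 3.2.** In the presence of a dead core, the widths have the exact order $\ell^{-7/2}$ for the states and $\ell^{-5/2}$ for the non-linearity. The set $\mathscr P_{\mathsf{ad}}$ may be a single point. Thus one trajectory already produces these rates, and varying all four parameters changes only the constant. ◇

### 3.2. Reduction to truncated powers

The proof compares the solution set with the explicit family

$$
\mathscr K=\{\alpha(\theta)K_{s(\theta)}:\theta\in\Theta\}\subset H,\qquad K_s(x)=\frac{(s-x)_+^{r-1}}{(r-1)!}.
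$$

We embed $X$ isometrically in $H\times H$ by $\iota\varphi=(-\varphi',\varphi)$, $\iota\varphi=(\varphi',0)$ and $\iota\varphi=(-\varphi,0)$ for the three rows of the table, respectively. This changes neither widths nor POD eigenvalues. The next result is the main analytical step. It is proved in Appendix A.3, together with part 3) of Theorem 3.1.

**Proposition 3.3.** *Let Assumption 1 hold. The set $\mathscr R$ of the remainders*

$$
R(\theta)=\iota v(\theta)-\big(\alpha(\theta)K_{s(\theta)},0\big),\qquad\theta\in\Theta,
$$

*satisfies $d_\ell(\mathscr R)=o(\ell^{1/2-r})$ in $H\times H$.*

We also use the Weyl law for measure weights. It is due to Krein for $r=1$ and to Birman, Solomyak and Borzov in general; see [4, 5] and the account in [18, Section 1].

**Theorem 3.4** ([4, 5]). *Let $\nu$ be a finite Borel measure on $[0,1]$ whose absolutely continuous part has density $\rho$. Let $\lambda_j(\nu)$ be the decreasingly ordered eigenvalues of the quotient*

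$$
\int|\Phi|^2\,\mathrm d\nu\Big/\int_0^1|\Phi^{(r)}|^2\,\mathrm dx,\qquad \Phi\in H^r(\Omega),\quad\Phi(0)=\dots=\Phi^{(r-1)}(0)=0.
$$

*Then $j\,\lambda_j(\nu)^{1/(2r)}\to\pi^{-1}\int_0^1\rho^{1/(2r)}\,\mathrm dx$.*

Note that $\Phi(s)=\langle K_s,\varphi\rangle_H$ is the $r$-fold primitive of $\varphi$. Hence the $\lambda_j(\nu)$ are the POD eigenvalues of the family $(K_s)$ weighted by $\nu$.

**Proposition 3.5.** *Formula (4) holds with $\mathscr K$ in place of $\mathscr M_v$.*

*Proof.* For the lower bound we average over the family, following Ismagilov [15]. We may assume $A>0$. Take the probability density $\psi=(\alpha^*)^{2/(2r-1)}/A$ and put $\mathrm d\nu=(\alpha^*)^2\psi\,\mathrm dx$. Each function $\alpha^*(s)K_s$ is zero or belongs to $\mathscr K$. The weighted form of (3) and Theorem 3.4 therefore give

$$
d_\ell(\mathscr K)^2\ge\sum_{j>\ell}\lambda_j(\nu)=\frac{A^{2r-1}+o(1)}{(2r-1)\pi^{2r}}\,\ell^{1-2r}.
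$$

For the upper bound, divide $[0,1]$ into $n$ closed intervals $\omega_i$ of length $b=1/n$. Put

$$
\alpha_i=b+\sup_{\omega_i}\alpha^*,\qquad A_n=\sum_ib\,\alpha_i^{2/(2r-1)},\qquad n_i=\Big\lfloor\frac{\ell\, b\,\alpha_i^{2/(2r-1)}}{2A_n}\Big\rfloor-r.
$$

Upper semicontinuity and dominated convergence imply $A_n\to A$. Fix $n$ and let $\ell$ be large. On each $\omega_i$ take the polynomials of degree at most $r$ and the $b$-periodic trigonometric polynomials of degree at most $n_i$. Together they span a subspace of $H$ of dimension at most $\ell$.

The function $K_s$ is a polynomial on every interval that does not contain $s$ in its interior. If $s$ is interior to $\omega_i$, comparing $r$-th distributional derivatives shows that $K_s$ differs on $\omega_i$ by a polynomial of degree at most $r$ from

$$
\frac{(-1)^r}{b}\sum_{j\ne0}\Big(\frac{b}{2\pi\mathrm ij}\Big)^re^{2\pi\mathrm ij(x-s)/b}.
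$$

By Parseval's identity, the squared error for the corresponding member of $\mathscr K$ is at most

$$
\frac{2\alpha_i^2b^{2r-1}}{(2\pi)^{2r}}\sum_{j>n_i}j^{-2r}
\le\frac{\alpha_i^2b^{2r-1}(2n_i)^{1-2r}}{(2r-1)\pi^{2r}}
=\frac{A_n^{2r-1}+o(1)}{(2r-1)\pi^{2r}}\,\ell^{1-2r}.
$$

Let $\ell\to\infty$ and then $n\to\infty$. ∎

### 3.3. Proof of Theorem 3.1, parts 1) and 2)

Adding approximation spaces gives

$$
d_{\ell+n}(\mathscr M_v)\le d_\ell(\mathscr K)+d_n(\mathscr R),\qquad d_{\ell+n}(\mathscr K)\le d_\ell(\mathscr M_v)+d_n(\mathscr R).
$$

Choose $n=\lfloor\eta\ell\rfloor$, let $\ell\to\infty$ and then $\eta\to0$. Propositions 3.3 and 3.5 yield (4).

Now fix $\boldsymbol\mu$. The POD eigenvalues of $t\mapsto\alpha(t)K_{s(t)}$ are the $\lambda_j(\nu)$, where $\nu$ is the image of $\alpha(t)^2\,\mathrm dt$ under $s$. Let $G$ be the set of times at which $s_t$ exists and is negative. Since $s$ is monotone and absolutely continuous, it is injective on $G$ and maps the complement of $G$ to a null set. By the area formula, $\rho(s(t))=\alpha(t)^2/|s_t(t)|$ on $G$, and $\rho=0$ outside $s(G)$. Hence $\int\rho^{1/(2r)}\,\mathrm dx=\pi W$, and Theorem 3.4 gives (5) for the truncated powers.

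Let $\varsigma_j$ be the singular values belonging to the trajectory $t\mapsto R(t,\boldsymbol\mu)$. By (3) and Proposition 3.3,

$$
\ell\,\varsigma_{2\ell}^2\le\sum_{j>\ell}\varsigma_j^2\le T\,d_\ell(\mathscr R)^2=o(\ell^{1-2r}).
$$

Thus $\varsigma_j=o(j^{-r})$. Ky Fan's inequality $\varsigma_{i+j+1}(B_1+B_2)\le\varsigma_{i+1}(B_1)+\varsigma_{j+1}(B_2)$, used in both directions with $j=\lfloor\eta i\rfloor$, transfers (5) to $v$.

The statements on the positivity of $A$ and $W$ follow because $s$ is absolutely continuous, starts at $1$, and $\alpha>0$ wherever $s>0$. ∎

## 4. Consequences for the hierarchical a-posteriori error

Theorem 3.1 limits what can be gained by enlarging a reduced space.

### 4.1. The saturation constant

Let $v$ be $y$ or $q$. Let $v^\ell\in L^2(0,T;X)$ be any approximation with values in a subspace of dimension $\ell$, and put $E^\ell=\|v-v^\ell\|_{L^2(0,T;X)}$. For $m>\ell$, the hierarchical estimator uses

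$$
\Delta^{\ell,m}=\|v^m-v^\ell\|_{L^2(0,T;X)}.
$$

Its analysis requires a bound below one for the saturation ratio $\sigma^{\ell,m}=(E^m/E^\ell)^2$. The effectivity bounds in [2, 13] diverge as this ratio tends to one.

**Corollary 4.1.** *Let Assumption 1 hold, let $s(T,\boldsymbol\mu)<1$, and fix an integer $k\ge1$.*

1) *Every approximation satisfies $E^\ell\ge\varepsilon_\ell=(W^4/\sqrt7+o(1))\,\ell^{-7/2}$, with $W>0$.*

2) *Consider any approximations of dimensions $\ell_0<\ell_1<\dots$, and put $\sigma_i=\sigma^{\ell_i,\ell_{i+1}}$. If $\sigma_i\le\sigma<1$ for all $i$, then $\ell_i\ge c\,\sigma^{-i/7}$ for some $c>0$. If $\ell_{i+1}=\ell_i+k$ for all $i$, then*
$$
\liminf_{i\to\infty}\ \ell_i(1-\sigma_i)\le7k.
$$

3) *If $v^\ell$ and $v^m$ are the orthogonal projections onto the POD spaces, then, as $\ell\to\infty$,*
$$
1-\sigma^{\ell,\ell+k}=\Big(\frac{\Delta^{\ell,\ell+k}}{E^\ell}\Big)^2=\frac{7k+o(1)}{\ell},\qquad
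\sigma^{\ell,m}\to\varrho^{-7}\quad\text{if }m/\ell\to\varrho\ge1.
$$
*For this $v^\ell$, no other choice of $v^m$ gives a smaller ratio $\sigma^{\ell,m}$.*

*Proof.* Part 1) follows from (3) and (5) with $r=4$. It implies

$$
\prod_{i<n}\sigma_i=(E^{\ell_n}/E^{\ell_0})^2\ge c\,\ell_n^{-7},
$$

which is the first claim in 2). If the second claim failed, then $\sigma_i\le1-7(1+\eta)/i$ for some $\eta>0$ and all large $i$. The product would be $O(n^{-7(1+\eta)})$, a contradiction.

For POD projections, $E^\ell=\varepsilon_\ell$ and $(\Delta^{\ell,m})^2=\varepsilon_\ell^2-\varepsilon_m^2=\sum_{\ell<j\le m}\lambda_j$. Part 3) now follows from (5) and from the general bound $E^m\ge\varepsilon_m$. ∎

Part 3) shows that the exponent $1/7$ and the constant $7k$ in part 2) are sharp.

**Remark 4.2.** Errors are measured here against the exact states, whereas [2] uses a finite element reference. Replacing the exact trajectory by a discrete one changes $\varepsilon_\ell$ by at most the discretization error in $L^2(0,T;X)$. The bounds thus carry over to a discrete reference when that error is small compared with $\varepsilon_\ell$. Also, a single pair of spaces may have a small saturation ratio if the smaller space is far from optimal. ◇

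### 4.2. An example

The first experiment in [2, Section 5.2] uses $\mathscr P_{\mathsf{ad}}=[1,5]^4$, $y_\circ=5$, $T=2$, and an input equal to $-3$ on $[0,4/3)$. By Proposition 2.2, the front for $\boldsymbol\mu=(5,5,1,1)$ crosses the whole domain before the input switches.

Hence (4) holds on $[0,4/3]$ with $A>0$, and (5) holds for this parameter with $W>0$. Additional snapshots cannot decrease $d_\ell$ or $\varepsilon_\ell$. The lower bounds of order $\ell^{-7/2}$ and $\ell^{-5/2}$ therefore remain valid on $[0,2]$, however the solution is continued.

This is consistent with the small bases reported in [2]. Our results are asymptotic, and the trust-region method there builds its spaces only along the optimization path.

## 5. Conclusions

For system (1) with constant initial concentration and constant discharge current, we have determined the optimal linear approximation error after the onset of depletion, including its leading constant. The rate $\ell^{-7/2}$ for the states cannot be improved by any choice of basis, and adding a fixed number of functions per level cannot keep the saturation ratios bounded away from one. Exact asymptotics for variable coefficients, non-constant initial data or sign-changing inputs are not addressed here.

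## A. Appendix

Write $y(t,x)=(\mu_2/\mu_1)^2\hat y(\mu_1t,x)$ and $q(t,x)=-p(\mu_1t,x)$, and drop the hat. Then (1)–(2) become

$$
\begin{gathered}
y_t-y_{xx}=-g,\qquad p_{xx}=\beta g,\qquad g=a\sqrt y,\qquad a=\sinh p,\\
y_x(t,0)=y_x(t,1)=0,\qquad p(t,0)=0,\qquad p_x(t,1)=I,\qquad y(0,\cdot)=M,
\end{gathered} \tag{6}
$$

where $\beta=\mu_2\mu_4/(\mu_1\mu_3)$, $I=U/\mu_3$ and $M=y_\circ\mu_1^2/\mu_2^2$. The original non-linearity is $-(\mu_2/\mu_1)g$. We use the notation

$$
w=y^{1/2},\qquad z=y^{1/4},\qquad \delta(x)=\min\{x,1-x\}.
$$

A superscript $\tau$ denotes the time shift by $\tau>0$. Positive constants $c,C$ are uniform for $\boldsymbol\mu\in\mathscr P_{\mathsf{ad}}$ and for $t$ in a bounded interval. Standard linear parabolic estimates are taken from [16].

### A.1. Proof of Theorem 2.1

**The elliptic equation.** Let $w\in C(\overline\Omega)$ with $0\le w\le\sqrt M$. The problem

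$$
p''=\beta w\sinh p,\qquad p(0)=0,\qquad p'(1)=I
$$

has a unique solution, the minimizer of a strictly convex coercive functional on $V_\circ$. If $p'(0)\le0$, then $p$ would be non-positive and concave, contradicting $p'(1)>0$. So $p$ is increasing and convex, and $0\le p\le Ix$. It follows that $p''\le Cp\le Cp'$, and hence

$$
c_0\le p'\le I,\qquad c_0x\le a\le\sinh I,\qquad c_0\le a_x\le C \tag{7}
$$

with a uniform $c_0>0$.

For two coefficients $w_1,w_2$, the difference $e=p_1-p_2$ satisfies $e(0)=e'(1)=0$ and

$$
e''=\beta(g_1-g_2)=be+\beta\chi,\qquad \chi=(w_1-w_2)\sinh p_2,
$$

with a function $0\le b\le C$. Testing with $e$ and then using the equation gives

$$
\|p_1-p_2\|_{C^1(\overline\Omega)}\le C\|w_1-w_2\|_\infty. \tag{8}
$$

Next we argue as in the $L^1$ theory of [6]. Testing with $-\min\{e_-/\eta,1\}$, where $e_-=\max\{-e,0\}$, and letting $\eta\to0$ gives $\int be_-\le\beta\int\chi_+$. Therefore

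$$
\beta\int_{\{w_1>w_2\}}(g_1-g_2)\,\mathrm dx\ \ge\ \beta\int_\Omega\chi_+\,\mathrm dx-\int_\Omega be_-\,\mathrm dx\ \ge\ 0. \tag{9}
$$

**Existence and uniqueness.** Given $\tilde y\in C(\overline Q_T)$, form $g$ from $w=\min\{\tilde y_+,M\}^{1/2}$ and solve the linear heat equation in (6). This map is continuous by (8). Its range is relatively compact in $C(\overline Q_T)$ because $g$ is uniformly bounded. Schauder's theorem gives a fixed point. It satisfies $0\le y\le M$, since $g\ge0$ and $g=0$ on $\{y<0\}$.

Every weak solution satisfies $y\le M$ by the maximum principle. For two solutions with initial values between $0$ and $M$, test the difference of the parabolic equations with $\min\{(y_1-y_2)_+/\eta,1\}$ and let $\eta\to0$. By (9), $\int_\Omega(y_1-y_2)_+\,\mathrm dx$ is non-increasing. This proves uniqueness. Applied to $y^\tau$ and $y$, it also gives $y^\tau\le y$.

Since $g$ is bounded, $y$ and $y_x$ are uniformly Hölder continuous. By (8), so are $a$, $a_x$ and $g$. Compactness and uniqueness give continuity in $\boldsymbol\mu$. By Schauder estimates, $y$ is a classical solution, and at interior points with $y>0$ we have, classically,

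$$
(\partial_t-\partial_x^2)y_x+\frac{a}{2w}\,y_x=-a_xw<0. \tag{10}
$$

The function $y_x$ vanishes on the parabolic boundary and on $\{y=0\}$. By (10) it has no positive maximum, so $y_x\le0$.

**Upper derivative bounds.** For fixed $a\ge0$, the scalar equation $y_t-y_{xx}+a\sqrt y=0$ with Neumann conditions obeys the comparison principle, because the square root is increasing. Comparison with a spatially constant subsolution gives

$$
w\ge\big(\sqrt M-\tfrac t2\sinh I\big)_+. \tag{11}
$$

Put $D(t)=\|w(t)-w^\tau(t)\|_\infty$. Then $D(0)\le C\tau$ by (11). For $\eta>0$ define

$$
k(t)=D(0)+\tfrac12\int_0^t\|a^\tau-a\|_\infty\,\mathrm dt',\qquad \tilde y=\big(\sqrt{y^\tau+\eta}+k\big)^2.
$$

As a function of $y^\tau$, the last expression is concave with derivative $\sqrt{\tilde y}/\sqrt{y^\tau+\eta}$. Hence

$$
\tilde y_t-\tilde y_{xx}\ge(2k'-a^\tau)\sqrt{\tilde y}\ge-a\sqrt{\tilde y},\qquad \tilde y(0)\ge M.
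$$

Comparison and $\eta\to0$ give $D\le k$. By (8) and Gronwall's lemma,

$$
0\le w-w^\tau\le C\tau,\qquad |a^\tau-a|\le C\tau. \tag{12}
$$

Thus $|y_t|\le Cw$, and $|y_{xx}|\le Cw$ by (6). Since $\frac12y_x^2=\int_x^1(-y_x)y_{xx}\le Cy^{3/2}$, we obtain

$$
|y_{xx}|\le Cz^2,\qquad 0\le-y_x\le Cz^3. \tag{13}
$$

In particular, $z$ is uniformly Lipschitz continuous in $x$.

**Non-degeneracy.** We use an auxiliary function of Friedman–McLeod type [10]; cf. [12] for dead cores. Let

$$
J=y_x+\phi\,y^{3/4},\qquad \phi=\epsilon\, t\,x(1-x).
$$

It vanishes on the parabolic boundary and on $\{y=0\}$. Where $y>0$,

$$
\begin{aligned}
J_t-J_{xx}={}&-a_xy^{1/2}-\tfrac12ay^{-1/2}y_x-\tfrac34a\phi y^{1/4}+(\phi_t-\phi_{xx})y^{3/4}\\
&-\tfrac32\phi_xy^{-1/4}y_x+\tfrac3{16}\phi y^{-5/4}y_x^2.
\end{aligned}
$$

At a point with $J>0$ we have $|y_x|<\phi y^{3/4}$, and therefore

$$
J_t-J_{xx}\le y^{1/2}\Big(-a_x+M^{1/4}|\phi_t-\phi_{xx}|+\tfrac32\phi|\phi_x|\Big)+\phi y^{1/4}\Big(-\frac a4+\frac3{16}\phi^2\Big).
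$$

By (7), this is negative for a small uniform $\epsilon>0$. So $J$ has no positive maximum, and $J\le0$.

By (11), there is a uniform $t_0>0$ such that $z\ge c$ for $t\le t_0$. From $J\le0$ we get

$$
-z_x\ge c\,\delta(x)\qquad\text{where }y>0\text{ and }t\ge t_0. \tag{14}
$$

Consequently, for all $t$ and $0\le x\le s(t)$,

$$
z(t,x)\ge c\int_x^{s(t)}\delta(\xi)\,\mathrm d\xi\ge c\,(s(t)-x)^2. \tag{15}
$$

**Continuity of the front.** Continuity of $y$ makes $s$ lower semicontinuous in $(t,\boldsymbol\mu)$. Passing to the limit in (15) shows that it is upper semicontinuous. It is non-increasing in $t$ because $y$ is. If $s(t_2)<s(t_1)$, then $w(t_2,s(t_2))=0$, so (12) and (15) give

$$
c\,(s(t_1)-s(t_2))^4\le w(t_1,s(t_2))\le C(t_2-t_1). \tag{16}
$$

**Speed of the front.** Fix $\eta\in(0,1/4)$ and a time $t_2$ with $s(t_2)\in[\eta,1-\eta]$. By (16), there is $\tau_\eta\in(0,1)$, independent of $t_2$ and $\boldsymbol\mu$, such that $t_1=t_2-\tau_\eta>0$ and $s(t_1)<1$. On $[t_1,t_2]\times[\eta/2,1]$ consider

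$$
\tilde J=(t-t_1)\zeta+\Lambda y_x,\qquad \zeta=(y-y^\tau)/\tau.
$$

By (12), $0\le\zeta\le Cw$. Where $y>0$,

$$
\zeta_t-\zeta_{xx}=-\frac{a\zeta}{w+w^\tau}+\frac{a^\tau-a}{\tau}\,w^\tau\le-\frac{a\zeta}{2w}+Cw.
$$

Together with (7) and (10), this gives

$$
\tilde J_t-\tilde J_{xx}+\frac a{2w}\tilde J\le(C-c_0\Lambda)w.
$$

We have $\tilde J\le0$ at $t=t_1$. Also $\tilde J=0$ on $\{y=0\}$, which contains the side $x=1$. On the side $x=\eta/2$, (14) and (15) give $-y_x\ge c_\eta$. For large $\Lambda=\Lambda(\eta)$ the maximum principle thus yields $\tilde J\le0$. Letting $\tau\to0$, we find

$$
0\le-y_t\le-L_\eta\,y_x\qquad\text{on }[t_2-\tau_\eta/2,t_2]\times[\eta/2,1], \tag{17}
$$

with $L_\eta=2\Lambda/\tau_\eta$.

By (17), the function $h\mapsto y(t_2-h,s(t_2)+L_\eta h)$ is non-increasing as long as the point stays in this rectangle. It vanishes at $h=0$. Hence $s(t_2-h)\le s(t_2)+L_\eta h$ for $0\le h\le\tau_\eta/2$, and $s$ is locally Lipschitz where $0<s<1$. Being continuous and monotone, it is absolutely continuous. ∎

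### A.2. Proof of Proposition 2.2

Put $\bar y=\int_\Omega y\,\mathrm dx$ and $\Gamma=-\bar y'=\int_\Omega g\,\mathrm dx$. Then $\Gamma>0$ as long as $\bar y>0$, and $p_x(t,0)=I-\beta\Gamma\ge c_0$. Since $y_t\le0$, we have $-y_x=\int_x^1y_{xx}\le\Gamma$. As $y$ is non-increasing in $x$, this implies $y\ge\bar y-\Gamma x^2/2$. Using $a\ge(I-\beta\Gamma)x$ and substituting $\xi=x^2$, we get

$$
\int_0^1\big(\bar y-\Gamma\xi/2\big)_+^{1/2}\,\mathrm d\xi\le\frac{2\Gamma}{I-\beta\Gamma}.
$$

If $\bar y\le\Gamma/2$, the integral equals $4\bar y^{3/2}/(3\Gamma)$. Otherwise, use the concavity inequality $\sqrt{1-b\xi}\ge1-b+b\sqrt{1-\xi}$ with $b=\Gamma/(2\bar y)$. It bounds the integral from below by $\sqrt{\bar y}\,(1-b/3)$. Thus

$$
\bar y^{3/2}\le\frac{3\Gamma^2}{2(I-\beta\Gamma)}\quad\text{if }\bar y\le\frac\Gamma2,\qquad
\bar y\le\frac{4\Gamma^2}{(I-\beta\Gamma)^2}+\frac\Gamma3\quad\text{if }\bar y>\frac\Gamma2. \tag{18}
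$$

In the second case $\bar y-\Gamma/3>\bar y/3$. Since $\bar y\le M$, both cases give $-\bar y'\ge c\,\bar y^{3/4}$. So $\bar y$ vanishes in finite time.

For the stated data, $\beta=1$, $I=3$ and $M=5$. Note that $4\Gamma/(3-\Gamma)^2$ is increasing and equals $16/121\in(1/10,1/6)$ at $\Gamma=1/4$. Hence the second case in (18) is impossible for $\Gamma\le1/4$, and $\Gamma/2\le4\Gamma^2/(3-\Gamma)^2+2\Gamma/5$ for $\Gamma\ge1/4$. It follows that $\bar y\le\Psi(\Gamma)$ with the non-decreasing function

$$
\Psi(\xi)=\begin{cases}0.67\,\xi^{4/3},&0<\xi\le1/4,\\ 4\xi^2/(3-\xi)^2+2\xi/5,&1/4<\xi\le3/2,\\ 5,&\xi>3/2.\end{cases}
$$

Here we used $(6/11)^{2/3}<0.67$. Regard $\Gamma$ as a function of $\bar y\in(0,5)$. By Fubini's theorem, the scaled extinction time is

$$
\begin{aligned}
\int_0^5\frac{\mathrm d\bar y}{\Gamma}&=\int_0^\infty|\{\bar y:\Gamma<\xi\}|\,\frac{\mathrm d\xi}{\xi^2}\le\int_0^\infty\frac{\Psi(\xi)}{\xi^2}\,\mathrm d\xi\\
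&=\frac{2.01}{4^{1/3}}+\frac{40}{33}+\frac25\ln6+\frac{10}3<6.53.
\end{aligned}
$$

Division by $\mu_1=5$ gives $T_{\mathsf e}<1.31$. ∎

### A.3. Proof of Proposition 3.3 and of Theorem 3.1, part 3)

Put $a_*=a(t,s(t))$. In the scaled variables we have to study the three triples

$$
(F,r,\alpha)=\Big(-y_x,\,4,\,\frac{a_*^2}6\Big),\qquad\Big(I-p_x,\,4,\,\frac{\beta a_*^2}6\Big),\qquad\Big(g,\,3,\,\frac{a_*^2}6\Big).
$$

**The profile at the front.** Fix $\eta\in(0,1/4)$, suppose that $s=s(t)\in[\eta,1-\eta]$, and put $d=s-x$. By (13) and (15), $c_\eta d\le z\le Cd$ on $[0,s]$. On $[\eta/2,s]$, (13) and (17) give $|y_t|\le C_\eta z^3$, and (7) gives $a=a_*+O(z)$. Here and below the implied constants may depend on $\eta$. Thus

$$
y_{xx}=(a_*+O(z))\,z^2.
$$

Multiply by $-y_x=-4z^3z_x$ and integrate over $(x,s)$. This gives $8z^6z_x^2=\frac23a_*z^6+O(z^7)$. Since $a_*\ge c_0\eta$, we obtain

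$$
-z_x=\sqrt{a_*/12}+O(d),\qquad z=\sqrt{a_*/12}\;d+O(d^2).
$$

Insert this into $-y_x=-4z^3z_x$, $g=az^2$ and $I-p_x=\beta\int_x^sg$. In all three cases,

$$
|F-\alpha K_s|\le C_\eta\,(s-x)_+^r\qquad\text{on }\overline\Omega. \tag{19}
$$

For $x<\eta/2$ this follows simply from boundedness, and for $x\ge s$ both sides vanish.

**Higher derivatives.** By (7) and (13), $|F_x|\le Cz^{r-2}$. We claim that, for every $k\ge1$,

$$
|\partial_x^kF|\le C_k\,z^{r-1}\min\{z,\delta\}^{-k}\qquad\text{where }y>0. \tag{20}
$$

Fix $(t_*,x_*)$ with $x_*\in\Omega$ and $z_*=z(t_*,x_*)>0$. Put $\varrho=c\min\{z_*,\delta(x_*)\}$ with a small uniform $c$. For $t<0$, extend $y$ by $M$ and $g$ by $0$; this preserves the weak heat equation. By (12) and (13), we have $z_*/2\le z\le2z_*$ on the cylinder $|x-x_*|\le\varrho$, $t_*-\varrho^2\le t\le t_*$.

Use the variables $\xi=(x-x_*)/\varrho$ and $\tau=(t-t_*)/\varrho^2$. With $\epsilon=\varrho/z_*\le1$, the functions $Y=y/z_*^4$ and $G=g/z_*^2$ satisfy

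$$
Y_\tau-Y_{\xi\xi}=-\epsilon^2G,\qquad \tfrac1{16}\le Y\le16,\qquad |Y_\xi|\le C\epsilon.
$$

For $t\ge0$ we also have $G=\sqrt Y\sinh p$, $\ p_{\xi\xi}=\beta\varrho^2z_*^2G$ and $|p|+|p_\xi|\le C$.

Suppose that $|\partial_\xi^jY|\le C\epsilon$ and $|\partial_\xi^jp|\le C$ for $1\le j\le k$ on some backward cylinder. Then the $\xi$-derivatives of $G$ up to order $k$ are bounded, and so is $\partial_\xi^{k+1}p$. The interior gradient estimate for the heat equation gives, on a smaller backward cylinder,

$$
|\partial_\xi^{k+1}Y|\le C\big(\sup|\partial_\xi^kY|+\epsilon^2\sup|\partial_\xi^kG|\big)\le C\epsilon.
$$

By induction and rescaling, $|\partial_x^{k+1}y|\le C_kz_*^3\varrho^{-k}$ and $|\partial_x^kg|\le C_kz_*^2\varrho^{-k}$ at $(t_*,x_*)$ for all $k\ge0$. Together with $p_{xx}=\beta g$, this proves (20).

**A graded mesh.** Let $\vartheta=2r+2$. Take the nodes $\frac12(i/N)^\vartheta$, $0\le i\le N$, and their reflections about $1/2$. Let $S_N\subset H$ be the space of discontinuous piecewise polynomials of degree less than $r$ on this mesh. It has dimension $2rN$ and does not depend on $(t,\boldsymbol\mu)$.

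The two boundary cells have length at most $N^{-\vartheta}$. They contribute $O(N^{-2r})$ to the squared approximation error of any uniformly bounded function. Every other cell $\omega$ has a length $h$ with

$$
h\le C\,\delta(x)^{1-1/\vartheta}N^{-1}\le C\,\delta(x)^{1/2}N^{-1}\qquad\text{for }x\in\omega. \tag{21}
$$

On such a cell, the squared error of the best polynomial approximation of $F$ is at most

$$
C\int_{\omega\cap\{z>0\}}\Big(h^{2r}\min\{h^{-2},z^{-2}\}+(h/\delta)^{2r}\Big)\,\mathrm dx. \tag{22}
$$

Indeed, if $z\ge h$ on $\omega$, this follows from the Bramble–Hilbert lemma, since (20) gives $|\partial_x^rF|\le C(z^{-1}+\delta^{-r})$. Otherwise $z\le Ch$ on $\omega$, and we approximate $F$ by its value at the right end point. As $z$ is non-increasing, the pointwise error is at most $Ch\,z(x)^{r-2}\le Ch^{r-1}$, and it vanishes where $z=0$.

Summing (22) and using (21), $r\ge3$ and $2r<\vartheta$, we obtain

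$$
\operatorname{dist}_H(F,S_N)^2\le CN^{-2r}\Big(1+\int_{\{z>0\}}\delta^2\min\{N^2,z^{-2}\}\,\mathrm dx\Big). \tag{23}
$$

**The remainder.** We show that, uniformly in $(t,\boldsymbol\mu)$,

$$
\operatorname{dist}_H(F-\alpha K_s,S_N)^2=o(N^{1-2r}). \tag{24}
$$

Fix $\eta\in(0,1/4)$ and distinguish three cases.

*Case 1: $t\le t_0$.* Here $z\ge c$, $s=1$ and $K_1\in S_N$. By (23), the left-hand side of (24) is $O(N^{-2r})$.

*Case 2: $t>t_0$ and $s\notin[\eta,1-\eta]$.* Where $\delta\ge2\eta$, either $z=0$ or $z\ge c\eta^2$, by (15). Where $\delta<2\eta$ and $z>0$, (14) gives $\delta^2\le C\eta|z_x|$. Since $z$ is monotone and $\int_0^\infty\min\{N^2,\xi^{-2}\}\,\mathrm d\xi=2N$, the right-hand side of (23) is at most

$$
C\eta N^{1-2r}+C_\eta N^{-2r}.
$$

The function $\alpha K_s$ is a polynomial on all cells but at most one, where its squared error is at most $Ch^{2r-1}$. That cell contains $s$, so it is a boundary cell or has $h\le C\eta^{1/2}/N$. Hence the same bound holds for $\alpha K_s$, and so for $F-\alpha K_s$.

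*Case 3: $s\in[\eta,1-\eta]$.* Put $b=N^{-r/(r+1)}\ge1/N$. On the cells that meet $[s-b,1]$, approximate $F-\alpha K_s$ by zero. By (19), their total squared error is at most $C_\eta b^{2r+1}$. On the remaining cells, $\partial_x^r(F-\alpha K_s)=\partial_x^rF$ and $z\ge c_\eta(s-x)$. By (20), (21) and the Bramble–Hilbert lemma, they contribute at most $C_\eta N^{-2r}/b$. Both bounds equal $C_\eta N^{1-2r-1/(r+1)}$.

Letting first $N\to\infty$ and then $\eta\to0$ proves (24).

**Conclusion.** Constants belong to $S_N$. After undoing the scaling, (24) therefore gives the required bound for the first component of the remainder $R(\theta)$.

The second component is non-zero only for $v=y$, where it is $y$ itself. All cells have length at most $C/N$, so $\operatorname{dist}_H(\alpha K_s,S_N)\le CN^{-7/2}$. By (24), the same bound holds for $y_x$. Integrating the approximation on each cell and using Poincaré's inequality, we approximate $y$ in $H$ by piecewise quartic polynomials with error $O(N^{-9/2})$. This proves Proposition 3.3.

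Finally, suppose that $y>0$ on $\overline Q_T$ for all parameters. By compactness $z\ge c$, so (20) gives $|\partial_x^kF|\le C_k\delta^{-k}$. Use piecewise polynomials of degree less than $k$ on the mesh with $\vartheta=2k+2$. By (21), the squared error for $F$ is at most

$$
C_kN^{-\vartheta}+C_kN^{-2k}\int_\Omega\delta^{-2k/\vartheta}\,\mathrm dx\le C_kN^{-2k}.
$$

For the two states, take the primitives of these piecewise polynomials and, for $y$, add the constants. This proves part 3) of Theorem 3.1. ∎
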